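# How Long Does LRTS Learn? Tight Convergence Bounds for Real-Time Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The LRTS framework of Bulitko and Lee unifies learning real-time search under three parameters: a lookahead $d$, a weight $\gamma$, and a learning quota $T$ that triggers backtracking. Its central theorem states that learning ends after finitely many trials. We replace this statement with matching upper and lower bounds for every parameter setting. Let $n$ be the number of states, and let $K$ be the largest distance to a goal divided by $\gamma$ times the cheapest action cost. First, we prove that LRTS makes fewer than $2^n(K+1)$ heuristic updates, for arbitrary positive real costs. Second, for $K$ at least a constant multiple of $n$, we show that the worst case is $\Theta(nK)$ if there is no backtracking and $d=1$ or $\gamma=1$, and $\Theta(2^nK)$ in every other setting. Third, we refute the published claim that LRTS with $T=0$ finishes learning in one trial. Finally, we give a variant that has this property, keeps the solution-quality guarantees of LRTS, and makes $O(nK)$ updates for all $d,\gamma,T$.

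## 1. Motivation

Consider a delivery robot that crosses the same unfamiliar warehouse every day. It plans a few moves ahead, corrects its distance estimates as it goes, and eventually settles on a good route. Its owner will want to know how long that takes.

LRTS (Bulitko & Lee, 2006) offers three ways of speeding up such an agent: deeper lookahead, weighting, and backtracking. Any combination of them is guaranteed to reach the goal on every trial and to converge to a route within a factor $1/\gamma$ of optimal. The guarantee comes with no rate, and the evidence that the three devices shorten learning is empirical. Two questions follow:

1. How much learning can LRTS require, and how does the answer depend on its parameters?
2. Can its guarantees be obtained at polynomial cost for all parameter values?

We answer both. After reviewing earlier work and fixing notation, we recall LRTS, trace a small example, and introduce our variant. We then state the theorems. Appendix A contains pseudocode and Appendix B contains the proofs.

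## 2. Convergence of Real-time Search and Related Work

Korf (1990) proved that LRTA* converges. Quadratic bounds for unit costs are due to Ishida and Korf (1991) and Koenig and Simmons (1993), and Shimbo and Ishida (2003) analyzed weighted heuristics. Sturtevant and Bulitko (2016) proved superlinear lower bounds for LRTA*-like agents. For $d=1$, the polynomial case of our classification is essentially classical, and we use the telescoping argument from this literature.

Backtracking originates with SLA* (Shue & Zamani, 1993). Sigmundarson and Björnsson (2006) studied it experimentally. The closest theoretical successor to the LRTS paper is by Bulitko and Bulitko (2009), who state bounds that are linear or exponential in $T$. Those bounds concern the path left on the stack after the first trial. They exclude backtracking travel and do not address convergence. That work also assumes that costs and heuristic values are multiples of a fixed unit. Under such an assumption one can bound the updates by counting units, but the bound diverges as the unit shrinks.

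With a consistent heuristic, SLA* is essentially the auction algorithm for shortest paths (Bertsekas, 1991), which is known to be only pseudopolynomial. Polynomial variants use graph reduction (Bertsekas, Pallottino, & Scutellà, 1995) or $\epsilon$-scaling (Bertsekas, 2022). The agent-centered algorithms RIBS (Sturtevant, Bulitko, & Björnsson, 2010) and EDA* (Sharon, Felner, & Sturtevant, 2014) use iterative deepening. These are different algorithms, and their upper bounds do not apply to LRTS.

We borrow three further ideas. Geometrically spaced costs were used by Johnson (1973) and Martelli (1977) to force exponentially many re-expansions in off-line search. Our variant labels finished states, as Bonet and Geffner (2003) do. It also limits exploration relative to the value of the start state, in the spirit of Shimbo and Ishida (2003) and of EDA*.

Our main contribution is a bound for all of LRTS that is independent of numerical precision, together with a classification of its parameter settings that is tight up to constant factors. To our knowledge, no such tight bound was available even for SLA*.

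## 3. Problem Formulation

**Definition 3.1** A *search problem* consists of a finite set $S$ of states, deterministic actions with positive real costs, a nonempty goal set $S_g$, a start state $s_0\notin S_g$, and an initial heuristic $h_0$. Every action has a reverse action, there are no self-loops, and all states are reachable from $s_0$. We write $\operatorname{dist}$ for the cost of a cheapest path and $h^*(s)$ for the distance from $s$ to the nearest goal. The initial heuristic is *admissible*: $0\le h_0\le h^*$. It is *consistent* if $h_0(s)\le\operatorname{dist}(s,x)+h_0(x)$ for all $s,x$. We do not assume consistency.

**Definition 3.2** The *layer* $S(s,k)$ is the set of states that can be reached from $s$ in $k$ actions and no fewer.

**Definition 3.3** Let $c_{\min}$ and $c_{\max}$ be the extreme action costs, and let $D=\max_s h^*(s)$. Given $\gamma$, an *$(n,K)$-problem* is one with at most $n$ states and with $D\le\gamma c_{\min}K$.

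One can always take $K=nc_{\max}/(\gamma c_{\min})$. Thus $K=O(n)$ when $\gamma$ is fixed and the costs are within a constant factor of each other.

## 4. Performance Measures

A *trial* takes the agent from $s_0$ to a goal, and the heuristic $h$ is kept between trials. The *final trial* is the first one in which $h$ does not change. Over all trials up to and including the final one, we measure:

**updates**, the number $U$ of strict increases of a heuristic value;

**planning steps**, the number of lookahead searches;

**trials**, including the final one;

**execution cost**, the total cost of travel, including backtracking. As in the original analysis, a move from $s$ to a lookahead state $x$ costs $\operatorname{dist}(s,x)$.

## 5. LRTS and an Extension

### 5.1 LRTS

We follow the detailed pseudocode of Bulitko and Lee (2006, Figure 20). The parameters are an integer $d\ge1$, a weight $\gamma\in(0,1]$, and a quota $T\in[0,\infty]$.

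At a non-goal state $s$, put $f_s(x)=\gamma\operatorname{dist}(s,x)+h(x)$. Let $k_s$ be the smaller of $d$ and the index of the first layer that contains a goal. The agent computes

$$h'(s)=\max_{1\le k\le k_s}\ \min_{x\in S(s,k)}f_s(x)$$

and raises $h(s)$ by $\ell=\max\{0,h'(s)-h(s)\}$.

The state $\operatorname{next}(s)$ minimizes $f_s$ over $S(s,d)$ if no goal is within $d$ actions. Otherwise it minimizes $f_s$ over those of the first $d$ layers that contain a goal. Ties are broken by a fixed order at each state. The candidates always include $S(s,k_s)$, so after the update

$$h(s)\ge\gamma\operatorname{dist}(s,\operatorname{next}(s))+h(\operatorname{next}(s)).\tag{5.1}$$

Each trial begins with an empty stack and a counter $u=0$. If $u+\ell\le T$, the agent adds $\ell$ to $u$, pushes $s$, and moves *forward* to $\operatorname{next}(s)$. Otherwise it *backtracks* to the state popped from the stack, or stays at $s_0$ if the stack is empty. The settings $(d,\gamma,T)=(1,1,\infty)$ and $(1,1,0)$ give LRTA* and SLA*.

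### 5.2 A Hand-Traced Example

Theorem 7.8 of Bulitko and Lee (2006) asserts that for $T=0$ no learning occurs on the second trial, whatever $d$ and $\gamma$ are. The following example shows otherwise.

Take a triangle $s_0,y,p$ and a path $p,z,q,r,\text{goal}$, with every edge costing 10 in both directions. Let $d=2$, $\gamma=0.1$, $T=0$, and use this consistent heuristic:

| state | $s_0$ | $y$ | $p$ | $z$ | $q$ | $r$ | goal |
|---|---|---|---|---|---|---|---|
| $h_0$ | 5 | 0 | 5 | 3 | 2 | 1 | 0 |

Table 1 traces the run, in which no ties arise. The update at $y$ raises the minimum of an inner layer of $s_0$, but the agent backtracks only as far as $z$. The change is first noticed on the second trial.

Table 1: Learning on the second trial with $T=0$.

| Trial | State | Layer 1 minimum | Layer 2 minimum | Outcome |
|---|---|---|---|---|
| 1 | $s_0$ | 1 | 5 | move to $z$ |
| 1 | $z$ | 3 | 2 | move to $y$ |
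| 1 | $y$ | 6 | 5 | $h(y)\leftarrow6$, backtrack |
| 1 | $z$ | 3 | 3 | move to $r$ |
| 1 | $r$ | 1 | not used | move to the goal |
| 2 | $s_0$ | 6 | 5 | $h(s_0)\leftarrow6$ |

### 5.3 Extension: Returning to the Start

LRTS can pay for a whole backtracking move in exchange for an arbitrarily small update. Our variant, *LRTS with returns* (R-LRTS), keeps the lookahead and the update rule, but turns back only after substantial progress. It has one more parameter, $\eta\in(0,1]$, which can simply be set to 1.

Goal states are *closed*. A state $s$ becomes closed when the agent finds that $\operatorname{next}(s)$ is closed. It then stores a link to that state and is never updated again.

A trial consists of *sorties* from $s_0$. Let $B$ be the value of $h(s_0)$ when a sortie begins. The agent may enter an open state if it has learned at most $T+\eta B$ during the sortie. It may enter a closed state if it has learned at most $T$, and it then follows links to a goal. When a move is not permitted, the agent retraces the sortie and begins another. Every return therefore either closes a state or follows learning of more than $T+\eta B$.

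## 6. Theoretical Results

Our main result is the following classification.

**Theorem 6.1 (Convergence rate)** Fix $d,\gamma,T$. For $n\ge2d+4$ and $K\ge Cn$, the largest number of updates that LRTS$(d,\gamma,T)$ makes on an $(n,K)$-problem is

$$\begin{cases}\Theta(nK)&\text{if }T=\infty\text{ and }(d=1\text{ or }\gamma=1),\\ \Theta(2^nK)&\text{otherwise.}\end{cases}$$

Here $C$ and the implied constants depend only on $d$ and $\gamma$.

It follows immediately from the next three theorems, which give explicit constants. The first strengthens the completeness and convergence theorems (7.5 and 7.6) of Bulitko and Lee.

**Theorem 6.2 (Upper bound)** For all $d,\gamma,T$, LRTS makes $U<2^n(K+1)$ updates on any $(n,K)$-problem. It converges within $U+1$ trials and $2n(U+1)$ planning steps, each of which incurs an execution cost of at most $dc_{\max}$.

**Theorem 6.3 (Matching lower bound)** Suppose that $T<\infty$ and put $\beta=1$, or that $T=\infty$, $d\ge2$, $\gamma<1$ and put $\beta=1-\gamma$. For all $n\ge2d+4$ and $K\ge6n/(\beta\gamma)$, there is an $(n,K)$-problem with symmetric costs on which

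$$U\ge\beta\,2^{n-2d-4}K.$$

If $d\ge2$, $\gamma<1$ and $T\in(0,\infty]$, the same statement with $\beta=1-\gamma$ holds for the number of trials.

For SLA*, for instance, the worst case lies between $2^{n-6}K$ and $2^n(K+1)$.

**Theorem 6.4 (Polynomial settings)** Suppose that $d=1$ or $\gamma=1$. Then LRTS converges within $n$ trials on any $(n,K)$-problem. If also $T=\infty$, its execution cost is at most $2nD/\gamma$ and $U\le2nK$. Conversely, for $T=\infty$, $n\ge2d+4$ and $K\ge6n/\gamma$, some $(n,K)$-problem has $U=\Omega(nK/d^2)$.

Without backtracking, then, lookahead alone and weighting alone each need at most $n$ trials, while their combination can need exponentially many.

The problems in Theorem 6.3 have a large branching factor and an inconsistent heuristic. Backtracking remains exponential without either feature.

**Theorem 6.5 (Sparse problems)** Let $T<\infty$, $\epsilon\in(0,1]$ and $m\ge1$. There is a planar problem with $n=2m+2+\lceil T\rceil$ states, degree at most four, symmetric costs in $[1,2]$, and a consistent heuristic with $h^*-h_0\le T+\epsilon$, on which the first trial of LRTS$(1,1,T)$ costs at least $2^m$. On the same problem, LRTA* converges at a total cost of at most $2n^2$.

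Many distinct costs are needed for such behavior. Every learned value is an initial value plus $\gamma$ times a sum of at most $K$ action costs. With $q$ distinct costs, this gives $U\le n^2(K+1)^q$. In particular, the exponential behavior cannot occur on octile grids, where $q=2$.

Our last theorem removes it for all costs. Let $\rho$ be the largest ratio between the costs of an action and its reverse. Put

$$R=(1+\eta)h^*(s_0)+T,\qquad N=\bigl|\{s:\gamma\operatorname{dist}(s_0,s)+h_0(s)\le R\}\bigr|.$$

**Theorem 6.6 (Polynomial convergence for all parameters)** For all $d,\gamma,T,\eta$, R-LRTS has the following properties on any $(n,K)$-problem.

(i) It converges within $n$ trials and $10nK/\eta$ planning steps, at an execution cost of at most
$$\frac{1+\rho}{\gamma\eta}\,\min\{3nD,\ 7NR\}.$$

(ii) Every trial ends with a walk from $s_0$ to a goal of cost at most $(h^*(s_0)+T)/\gamma$. The final trial costs at most $h^*(s_0)/\gamma$.

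(iii) If $T=0$, all learning takes place on the first trial.

Part (ii) retains the bounds of Theorems B.1 and 7.7 of Bulitko and Lee. For finite $T$, the term $NR$ depends only on the states near $s_0$, however large the rest of the space is.

## 7. Summary and Future Research

We determined the worst-case number of updates of LRTS, up to constant factors, for every parameter setting. Any finite quota makes it exponential, and so does combining lookahead with weighting. A different rule for turning back restores polynomial convergence with the same guarantees on solution quality.

Some questions remain. Our bounds are not claimed to be tight when $K$ is much smaller than $n$. In the exponential settings, they determine the number of planning steps only up to a factor $O(n)$. We do not know the worst-case number of trials of LRTS for $T=0$, $d\ge2$, $\gamma<1$. We have also not evaluated R-LRTS empirically.

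## Appendix A. Detailed Pseudocode

The heuristic, labels and links persist between trials. Initially $h=h_0$ and only the goals are closed.

```
R-LRTS(d, γ, T, η): one trial
 1  if s0 is closed then follow links to a goal and stop
 2  begin a sortie: s ← s0, path ← ∅, u ← 0, B ← h(s0)
 3  loop
 4      compute h'(s) and x ← next(s)
 5      ℓ ← max{0, h'(s) − h(s)};  h(s) ← h(s) + ℓ;  u ← u + ℓ
 6      if x is closed then close s, link(s) ← x, Q ← T
 7      else Q ← T + ηB
 8      if u > Q then retrace path to s0 and go to line 1
 9      push s onto path, move to x, s ← x
10      if s is closed then follow links to a goal and stop
11  end loop
```

## Appendix B. Theorem Proofs

We begin with two standard facts. The first is Lemma 7.1 of Bulitko and Lee.

**Lemma B.1** If $h\le h^*$, then $h'(s)\le h^*(s)$. Hence updates in any order preserve admissibility.

**Proof.** A cheapest path from $s$ to a goal meets each layer $k\le k_s$ in some state $x$. There $f_s(x)\le\operatorname{dist}(s,x)+h^*(x)=h^*(s)$. $\square$

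**Lemma B.2** Suppose consecutive forward steps begin at a state whose value is $B$, cost $P$ in total, raise $h$ by $u$ in total, and arrive at $x$. Then $\gamma P+h(x)\le B+u$ on arrival.

**Proof.** By (5.1), each step increases $\gamma\cdot(\text{cost so far})+h(\text{current state})$ by at most its own $\ell$. $\square$

### Proof of Theorem 6.2

We bound the number of updates for an arbitrary order of visits. Only the $\nu\le n-1$ non-goal states are updated, and only these are counted below. The *level* of $s$ is $\lfloor h(s)/(\gamma c_{\min})\rfloor$. Levels never decrease, and they lie in $\{0,\dots,\lfloor K\rfloor\}$ by Lemma B.1.

**Ready states.** Initially all states are *ready*. An update at $s$, made when $s$ has level $k$, makes $s$ not ready and makes every other state of level above $k$ ready.

Only ready states can be updated. Indeed, just after an update at $s$, each of its first $k_s$ layers contains some $x$ with $f_s(x)\le h(s)$. Each such $x$ has a lower level than $s$. Before $s$ can be updated again, one of these states must be updated, and the first such update makes $s$ ready.

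**Potential.** Let $a(s)$ be the number of states of strictly higher level than $s$. Give $s$ the weight $2^{a(s)}$, and let $\Phi$ be the total weight of the ready states. If exactly $r$ states lie above some level, their total weight is at most $2^r-1$, because the $j$-th highest has $a\le j-1$. In particular, $\Phi\le2^\nu-1$ initially.

Consider an update at $s$, which has level $k$ and $a(s)=r$ beforehand. It removes the weight $2^r$ of $s$ from $\Phi$.

If the level of $s$ is unchanged, no weight changes. The newly ready states add at most $2^r-1$, so $\Delta\Phi\le-1$.

If the level of $s$ rises, the states below level $k$ are unaffected. There are at most $\nu-r-1$ other states of level $k$. They keep their status, and each of their weights grows by $2^r$. The $r+1$ states now above level $k$ weigh at most $2^{r+1}-1$ together. Hence

$$\Delta\Phi\le-2^r+(\nu-r-1)2^r+2^{r+1}-1=(\nu-r)2^r-1.$$

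**Summation.** Fix $k$. The number of states above level $k$ never decreases, and it grows whenever a state leaves level $k$. So the updates that leave level $k$ have distinct values of $r$. At most $K$ levels can be left, and $\Phi\ge0$. Therefore

$$U\le2^\nu-1+K\sum_{r=0}^{\nu-1}(\nu-r)2^r=2^\nu-1+K(2^{\nu+1}-\nu-2)<2^n(K+1).$$

A step without an update is a forward step, and by (5.1) it leads to a state of strictly smaller value. A trial therefore has at most $n-1$ such steps in a row, and every trial ends. Every trial before the final one contains an update, so there are at most $U+1$ trials. The number of steps is at most $U+(n-1)(2U+1)\le2n(U+1)$. Each step moves between states at most $d$ actions apart. $\square$

### Proof of Theorem 6.3

We build a binary counter that the agent advances once per excursion from $s_0$. Multiplying all costs, $h_0$ and $T$ by one positive constant changes neither the run nor $D/(\gamma c_{\min})$. For finite $T$ we may therefore assume $T\le1$. The *length* of an edge will mean $\gamma$ times its cost, and we write $L=\gamma\operatorname{dist}$.

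**The graph.** Put $m=n-2d-3\ge1$ and $E=K-n/\gamma$. For $0\le i\le m+1$, let $\xi_i=\min\{i,m\}$ and $\delta_i=2^{i-m}$. The $n$ states and the undirected edges are as follows.

- The *core* is $v_0,\dots,v_{m+1}$. For $i<j$, the edge $v_iv_j$ has length $\xi_j-\xi_i+\delta_i$.
- Two paths, $s_0=p_0,\dots,p_{d-1}$ and $t_1,\dots,t_d$, have edges of length 1.
- The *ports* $p_{d-1}$ and $t_1$ are each joined to every $v_i$ by an edge of length $\xi_i+1$.
- The only goal is joined to $t_d$ by an edge of cost $E$, and hence of length $\gamma E\ge1$.

The smallest length is 1, and $L(s,t_d)\le n$ for all non-goal $s$. Thus $E\le h^*(s)\le K$ for these states, and we have an $(n,K)$-problem.

Every edge at a core state is a shortest path. To see this, place $v_i$ at position $\xi_i$ and both ports at position $-1$. No such edge is shorter than the difference of the positions of its ends, and port edges attain that difference. Now consider a path from $v_i$ to $v_j$ with $i<j$. If it first goes to a higher index, it pays an excess of $\delta_i$ over the difference of positions. Otherwise it first moves left by at least 1, and pays an excess of at least $2\ge\delta_i$.

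Consequently,
$$g_i:=L(s_0,v_i)=d+\xi_i,\qquad L(v_i,t_k)=L(v_i,p_{d-k})=\xi_i+k.$$
Layer $d$ of $s_0$ is the core. Layer 1 of $v_i$ consists of the other core states and the ports. For $2\le k\le d$, its layer $k$ is $\{p_{d-k},t_k\}$. The goal is more than $d$ actions away from $s_0$ and from the core.

**The heuristic.** Let $\Lambda=0$ if $T<\infty$, and $\Lambda=\gamma E$ if $T=\infty$. Put $\theta_0=\Lambda+2m+2d$. Since $E-\Lambda=\beta E$ and $2m+2d\le2n-8$,

$$E-\theta_0\ge\beta K-3n/\gamma+8\ge\beta K/2+8.\tag{B.1}$$

Set
$$h_0(v_i)=\theta_0+\delta_i-g_i,\qquad h_0(t_1)=h_0(p_k)=E\ \ (k\ge1),\qquad h_0(t_k)=\Lambda\ \ (k\ge2).$$
These values lie in $[0,E]$, so they are admissible. They determine the initial $h'(s_0)$, which exceeds $\theta_0\ge1$. Set $h_0(s_0)=h'(s_0)-T$ if $T<\infty$, and $h_0(s_0)=0$ otherwise. This is admissible by Lemma B.1. For finite $T$, the first step is a forward step that uses up the quota exactly. Every later update in that trial causes backtracking.

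**The counter.** Say that index $i$ *owns* the positive integer $j$ if $i$ is the largest index in $\{0,\dots,m+1\}$ such that $2^i$ divides $j$. Let $F_i=g_i+h(v_i)=f_{s_0}(v_i)$. We prove the following invariant for rounds $j=1,2,\dots$, for as long as $\theta:=\theta_0+j\delta_0\le E$.

> When round $j$ begins, the agent is at $s_0$ with an empty stack, and only $s_0$ and core states have been updated. For each $i$ we have $F_i=\theta_0+j_i\delta_0$, where $j_i$ is the least integer $\ge j$ owned by $i$.

This holds for $j=1$, where $j_i=2^i$. Assume that it holds for $j$, and let $i$ own $j$. Then $F_i=\theta$ is the unique smallest of the $F_k$. After at most one step in place, the agent moves to $v_i$, and $h(s_0)\ge\theta$ by (5.1). On layer 1 of $v_i$, the quantity $g_i+f_{v_i}(x)$ is

$$\begin{cases}F_k+\delta_i&\text{if }x=v_k,\ k>i,\\ F_k+2(\xi_i-\xi_k)+\delta_k&\text{if }x=v_k,\ k<i,\\ \text{at least }\theta+2&\text{if }x\text{ is a port.}\end{cases}$$

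The last line holds because a port either has value $E\ge\theta$ or is $s_0$.

Suppose $i\le m$. The indices above $i$ own exactly the multiples of $2^{i+1}$, and the next such multiple is $j+2^i$. The minimum of the first line is therefore $\theta+2\delta_i\le\theta+2$. The second line exceeds $\theta+2$.

Suppose $i=m+1$. Then $F_m=\theta+1$, so $v_m$ gives $\theta+2$, and the other core states give more.

In both cases the minimum over layer 1 is $\theta+\min\{2\delta_i,2\}$. Each layer $k\ge2$ contains $t_k$, for which $g_i+f_{v_i}(t_k)\le2m+2d+\Lambda<\theta$. Hence $v_i$ is updated, and $F_i$ becomes $\theta+\min\{2\delta_i,2\}$. This value corresponds to the next integer owned by $i$.

It remains to bring the agent back to $s_0$. If $T<\infty$, it backtracks there. If $T=\infty$, then $d\ge2$, and the agent chooses between the equidistant states $s_0$ and $t_d$. It takes $t_d$, since $h(t_d)=\Lambda<\theta\le h(s_0)$. At $t_d$ the goal is in layer 1 with $f$-value $\gamma E=\Lambda$, while $t_{d-1}$ has $f$-value at least $\Lambda+1$. The agent enters the goal without an update, and a new trial begins. The invariant is restored.

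By (B.1), there are at least $\lfloor(E-\theta_0)2^m\rfloor\ge\beta2^{m-1}K=\beta2^{n-2d-4}K$ rounds, and each contains an update.

For $T=\infty$, each round is a separate trial. To obtain the bound on trials for $0<T<\infty$, scale down the problem built for $T=\infty$ until $nD\le T$. The total learning is at most $nD$, so the quota is never exceeded and the run is unchanged. $\square$

### Proof of Theorem 6.4

**Trials.** Call the goals *settled*, and let a state become settled when the agent moves forward from it to a settled state. We claim that $h(s)$ and $\operatorname{next}(s)$ never change once $s$ is settled, and that $h(s)=h^*(s)$ if $\gamma=1$.

We use induction on the order of settling. The value $f_s(\operatorname{next}(s))$ stays constant while the competing values can only grow, so $\operatorname{next}(s)$ is fixed. If $d=1$, then $h'(s)=f_s(\operatorname{next}(s))\le h(s)$ from then on. If $\gamma=1$, then (5.1) gives $h(s)\ge\operatorname{dist}(s,\operatorname{next}(s))+h^*(\operatorname{next}(s))\ge h^*(s)$, and Lemma B.1 excludes further updates. This proves the claim.

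Consider a trial that starts with $s_0$ unsettled. Its first move into a settled state is a forward move, since backtracking only revisits states of the same trial. That move settles a new state. So $s_0$ is settled after at most $n-1$ trials, and the next trial has no update.

**Upper bound.** Let $T=\infty$. The total learning is at most $nD$. Summing Lemma B.2 over at most $n$ trials bounds the execution cost by $2nD/\gamma$. Every step costs at least $c_{\min}$, so there are at most $2nK$ steps.

**Lower bound.** Let $a=\lfloor(n-2)/d\rfloor-1\ge1$ and $E=K-n/\gamma$. Take the path
$$\text{goal},\ t_d,\dots,t_1,\ w_0,w_1,\dots,w_{ad},\qquad s_0=w_0.$$
The edge at the goal costs $E$, and all other edges cost $1/\gamma$. Let $h_0(t_d)=E$, and let $h_0=0$ elsewhere. This is an $(n,K)$-problem.

Until it moves to $t_d$, the agent plans only at the states $w_{jd}$. Each of their layers $k<d$ has minimum $k$. An update therefore sets $h(w_{jd})$ to $d$ plus the smallest value in layer $d$. By induction, the values of $w_{jd}$ and $w_{(j+1)d}$ always differ by at most $d$, and each update adds at most $2d$.

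The agent moves to $t_d$ only when $h(w_d)\ge E$. At that time, each of the $a$ states $w_d,w_{2d},\dots,w_{ad}$ has value at least $E-n\ge2K/3$. Hence $U\ge aK/(3d)=\Omega(nK/d^2)$. $\square$

### Proof of Theorem 6.5

**Construction.** Let $\delta_i=\epsilon2^{i-m}$. Form a chain of triangles $y_i,b_i,y_{i+1}$ for $0\le i<m$. The edges $y_iy_{i+1}$, $y_ib_i$ and $b_iy_{i+1}$ cost $2$, $1+\delta_i$ and $1$, respectively. Join $y_m$ to the goal at cost 1. Let $h_0=h^*-\epsilon$ on the chain.

Put $k=\lceil T\rceil$. Attach a path $z_k,\dots,z_1,z_0=y_0$ with unit costs, and start at $z_k$. For $j\ge1$, let $h_0(z_j)=h_0(y_0)+j(1-T/k)$. The heuristic is consistent, and its error is at most $T+\epsilon$. Since $D=n-1$, Theorem 6.4 gives the claim about LRTA*.

LRTS first walks to $y_0$, learning $T/k$ at each of $z_k,\dots,z_1$. It arrives with $u=T$, so every subsequent update in the trial causes backtracking.

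From then on, any neighbor of a chain state $s$ that is farther from the goal has value at least $h_0(s)+1$. Its $f$-value is at least $h_0(s)+2>h^*(s)$, so by Lemma B.1 it is never a minimizer. Write $e=h-h_0$. After subtracting $h_0(s)$, the remaining $f$-values are:

- at $y_m$, the value $\epsilon$;
- at $b_i$, the value $e(y_{i+1})$;
- at $y_i$ with $i<m$, the values $e(y_{i+1})$ and $\delta_i+e(b_i)$.

**Doubling.** A *visit* to $y_i$ lasts from a forward move into $y_i$ until the agent backtracks from it. If $y_0$ is the start state, a new visit to it begins at the outset and after each step in place. We show by downward induction on $i$ that each of the first $2^{m-i}$ visits to $y_i$ ends in backtracking and raises $e(y_i)$ by exactly $\delta_i$.

This is clear for $i=m$. Let $i<m$ and $0\le r<2^{m-i-1}$. Suppose that after $2r$ visits to $y_i$ there have been $r$ visits to $y_{i+1}$, and that $e(y_i)=e(b_i)=e(y_{i+1})=\alpha$. This holds for $r=0$.

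On the next visit, the agent compares $\alpha$ with $\alpha+\delta_i$ and goes to $y_{i+1}$. By the induction hypothesis, it comes back with $e(y_{i+1})=\alpha+2\delta_i$. It then raises $e(y_i)$ to $\alpha+\delta_i$ and backtracks.

On the following visit, it goes to $b_i$, raises $e(b_i)$ to $\alpha+2\delta_i$, and comes back. It then raises $e(y_i)$ to $\alpha+2\delta_i$ and backtracks. The three values agree again, which completes the induction.

The goal is thus not reached during the first $2^m$ visits to $y_0$, and each of these visits includes a move of cost at least 1. $\square$

### Proof of Theorem 6.6

The run is finite. The bound on updates in the proof of Theorem 6.2 holds for any order of visits, every return requires an update, and forward steps without updates strictly decrease $h$.

Closed states are never updated, so (5.1) remains true along links. Following links from $x$ therefore reaches a goal at a cost of at most $h(x)/\gamma$. Let $P$ be the cost of a sortie, including any links followed in line 10 but excluding the return. Let $u$ be its total learning. Lemma B.2 and the test in line 8 give

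$$\gamma P\le B+\min\{u,\ T+\eta B\}\le R.\tag{B.2}$$

The return costs at most $\rho P$.

**(i)** Each sortie either closes a new state or is *aborted* with $u>T+\eta B$. Every trial that begins with $s_0$ open closes a state, and a trial that begins with $s_0$ closed has no update. So there are at most $n$ trials. The walk in line 1 occurs at most twice, at a cost of at most $h^*(s_0)/\gamma$ each time. Let $W$ be $\gamma$ times the total cost of all travel other than returns.

An aborted sortie has $B<u/\eta$, so it contributes at most $(1+1/\eta)u$ to $W$. A closing sortie contributes at most $D+u$. There are at most $n-1$ closing sorties, and the total learning is at most $(n-1)D$. Hence

$$W\le(n+1)D+(1+1/\eta)(n-1)D\le3nD/\eta.$$

Now let $T<\infty$. Whenever the agent begins planning at a state $s$, Lemma B.2 gives $\gamma\operatorname{dist}(s_0,s)+h(s)\le R$. Planning is thus confined to $N$ states, and at most $N$ sorties close a state.

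Give each update a *credit* of $\min\{\ell,R\}$. All updates of a state except its last leave its value at most $R$, so the total credit is at most $2NR$. An aborted sortie earns credit at least $\min\{u,R\}\ge T+\eta B$. By (B.2), it contributes at most $(1+1/\eta)(T+\eta B)$ to $W$. Since $N\ge1$,

$$W\le NR+2R+2(1+1/\eta)NR\le7NR/\eta.$$

The execution cost is at most $(1+\rho)W/\gamma$, as claimed.

Line 9 is executed $M\le W/(\gamma c_{\min})\le3nK/\eta$ times. Every other planning step ends a sortie. A sortie without a move has just updated $s_0$. The next sortie, if there is one, has $\ell=0$ in its first step and does move. So there are at most $2M+1$ sorties, and at most $3M+1\le10nK/\eta$ planning steps.

**(ii)** A trial ends either with the walk in line 1 or with a sortie that enters a closed state with $u\le T$. Since $B\le h^*(s_0)$, the first claim follows from (B.2). The final trial has no learning and hence no return, so its cost is at most $h^*(s_0)/\gamma$.

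**(iii)** Let $T=0$. If $s_0$ is closed after the first trial, all later trials just follow links. Otherwise the first trial ended with a sortie that made no update. Each later trial sees the same heuristic, repeats the choices of that sortie until it meets a closed state, and then follows links. It makes no update. $\square$
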